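# When Information Sources Agree: The Type I Error of Calibration on Misspecified Working Models in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration adjusts a randomized experiment for several fitted outcome models at once. Under a rank condition on the fitted values, it gives valid inference and cannot increase the asymptotic variance, even if the models are wrong. The rank condition typically fails under the null hypothesis, because the treated and control fits then have the same limit. We show that both guarantees can fail with it.

We derive the limit law for smooth parametric working models under covariate-adaptive randomization, assuming bounded outcomes, a fixed number of strata and a common allocation ratio. Consider logistic regression, Poisson regression or any other nonlinear canonical model with $p\ge2$ covariates. Over null laws satisfying a first-order nondegeneracy condition, the worst-case rejection probability of the Wald test lies between those of a $\chi^2_{p-1}$ and a $\chi^2_{p+1}$ variable referred to the $\chi^2_1$ critical value. At nominal level 5%, it exceeds 42% with five covariates and 95% with eleven. The variance can exceed that of the unadjusted estimator by a factor of order $p$.

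Changing the discrepancy, borrowing across strata and cross-fitting do not restore the level. A ridge penalty $\lambda_n$ restores it for every $p$ if and only if $n\lambda_n\to\infty$. If the penalty vanishes and the gradient of the working model is also calibrated, the misspecification that caused the failure yields a strict efficiency gain.

## 1 Introduction

Regression adjustment can reduce the precision of a randomized experiment (Freedman, 2008). For linear models, treatment–covariate interactions remove this possibility asymptotically (Lin, 2013). For nonlinear models such as logistic regression (Guo and Basse, 2023), the accepted remedy is calibration. One fits a working model in each arm and then adjusts linearly for both sets of fitted values (Cohen and Fogarty, 2024; Bannick et al., 2025). The idea goes back to model calibration in surveys (Wu and Sitter, 2001).

Ma, Wu and Zhang (2026), henceforth MWZ, developed this remedy into a general framework for covariate-adaptive randomization (CAR). Predictions from different arms, strata, learners and external sources are collected in an information proxy vector, which is balanced by weighting. MWZ prove that the Wald interval is valid whatever the quality of the proxies, and that adding a proxy does no harm. They allow the limiting covariance matrix of the proxies to be singular. For that case they impose a condition that they describe as technical: the pseudoinverse of the sample covariance matrix must be bounded in probability.

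This condition excludes the case in which a test is judged. If the treatment has no effect, the fits from the two arms converge to the same function. They still differ in every finite sample, so the smallest sample eigenvalue is positive and of order $1/n$. Calibration is affine invariant. It therefore magnifies the difference between the fits by $\sqrt n$ and adjusts for the result, which is a random function built from the trial's own chance imbalances.

We determine the consequences. Throughout, outcomes are bounded, the number of strata is fixed, and the strata share a target allocation ratio.

- **A limit theory for proxies that merge.** For smooth parametric proxies satisfying a first-order nondegeneracy condition, we find the joint limit of the estimator and its variance estimate. In general the first is not normal and the second is random (Theorem 1).
- **Worst-case type I error and variance.** With $s$ parameters per arm, the null limit of the squared Wald statistic is stochastically at most $\chi^2_s$ (Theorem 2). Every nonlinear canonical generalized linear model with $s\ge3$ can bring it arbitrarily close to $\chi^2_{s-2}$. The worst-case variance inflation has exact order $s$ (Theorem 3).
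- **Failure of natural remedies.** Cross-stratum borrowing and cross-fitting do not restore the level (Theorem 4). With binary outcomes and one stratum, no scale-invariant test based on the proxy values can be valid for all stable proxies and also gain local power (Theorem 5).
- **A repair without eigenvalue conditions.** Penalized calibration is valid along arbitrary sequences of laws with nonvanishing variance, once the penalty dominates both $1/n$ and the squared estimation error of the proxies (Theorem 6). Adding gradients gives a further gain at the null (Corollary 1).

These results do not contradict the theorems of MWZ. They show that the rank condition cannot be dropped. The lower bounds are worst-case statements, and Theorem 2 also shows that the distortion is small when a low-dimensional model is nearly correct. We make no claim about the limit law for random forests or neural networks.

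Related phenomena are known elsewhere. Andrews (1987) showed that Wald tests built on generalized inverses can lose their usual limit when the estimated rank is wrong. The $J$ test of Davidson and MacKinnon (1981) has a nonstandard limit when its fitted regressor degenerates (Michelis, 1999). Our upper bound is of the Scheffé type used in post-selection inference (Berk et al., 2013). Closest to our setting, Jiang et al. (2023) noted that nearly collinear logistic fits can distort small-sample tests for quantile effects under CAR, and they suggested a small ridge penalty. Penalized calibration is also established in survey sampling (Guggemos and Tillé, 2010). We show that, for average effects, the distortion persists as $n\to\infty$, and we find how large it can be and how much penalty removes it.

The problem differs from the bias caused by a growing number of covariates (Lei and Ding, 2021; Gu, Liu and Ma, 2025), since all dimensions here stay fixed as $n\to\infty$. It also differs from first-stage uncertainty in a single externally fitted score (Seya and Taguri, 2026).

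Section 2 describes the estimator. Section 3 gives its limit and its behavior under the null, Section 4 treats variants, and Section 5 gives the repair. Proofs are in the appendices.

*Notation.* $\mathbf A^+$ is the Moore–Penrose inverse of a matrix $\mathbf A$. We write $\mathrm{Var}_k$ and $\mathrm{Cov}_k$ for moments within stratum $k$, and $Pf=\int f\,dP$. A dot denotes differentiation in a parameter. For fixed functions $f_j$, random coefficients $a_j$ and a linear process $Z$, the expression $Z(\sum_j a_jf_j)$ means $\sum_j a_jZ(f_j)$. Population moments of such a function hold the $a_j$ fixed.

## 2 The calibration framework

### 2.1 Preliminaries

Unit $i$ has covariates $X_i$, stratum $B_i\in\{1,\dots,K\}$, potential outcomes $Y_i(1),Y_i(0)$, assignment $A_i\in\{0,1\}$ and observed outcome $Y_i=Y_i(A_i)$. Let $p_{[k]}=P(B=k)$. Let $p_{n[k]}$ be the sample share of stratum $k$, and $\pi_{n[k]}$ its treated fraction. The target is
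$$
\tau=\sum_kp_{[k]}\tau_{[k]},\qquad \tau_{[k]}=E\{Y(1)-Y(0)\mid B=k\}.
$$
Functions of $X$ may also depend on $B$, which we suppress.

**Assumption 1.** The vectors $(X_i,B_i,Y_i(1),Y_i(0))$ are i.i.d., the outcomes are bounded, $K$ is fixed, and every $p_{[k]}$ is positive.

**Assumption 2.** Given $(B_i)_{i\le n}$, the assignments are independent of the covariates and potential outcomes. For some $\pi\in(0,1)$, $\pi_{n[k]}\to\pi$ in probability for every $k$.

Assumption 2 covers simple randomization, stratified blocks and minimization. Put $\pi_1=\pi$, $\pi_0=1-\pi$ and $\omega=\pi(1-\pi)$.

Let $P_{a[k]}$ be the law of $(X,Y(a))$ given $B=k$. Let $\mathbb P_{a[k]}$ be the empirical law of $(X,Y)$ in arm $a$ of stratum $k$, and define
$$
I_k=\mathbb P_{1[k]}-\mathbb P_{0[k]},\qquad
\mathbb M_k=(1-\pi_{n[k]})\mathbb P_{1[k]}+\pi_{n[k]}\mathbb P_{0[k]}.
$$
A *null law* is one with $P_{1[k]}=P_{0[k]}$ for every $k$.

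The stratified difference in means is $\hat\tau_{\rm sdim}=\sum_kp_{n[k]}I_kY$. If $Y$ is replaced by $Y-f(X)$ for a fixed function $f$, its asymptotic variance is
$$
\varsigma^2(f)=\varsigma_H^2+\frac1\omega\sum_kp_{[k]}\Big[(1-\pi)\mathrm{Var}_k\{Y(1)-f\}+\pi\,\mathrm{Var}_k\{Y(0)-f\}\Big],
$$
where $\varsigma_H^2=\sum_kp_{[k]}(\tau_{[k]}-\tau)^2$. With $m=E\{(1-\pi)Y(1)+\pi Y(0)\mid X,B\}$, expanding the squares gives
$$
\varsigma^2(f)=\varsigma^2(m)+\omega^{-1}\sum_kp_{[k]}\mathrm{Var}_k(m-f).\tag{2.1}
$$

### 2.2 The calibration estimator

Let $\xi_n(X)\in\mathbb R^d$ be a proxy vector, possibly fitted on the trial. Let $\tilde\xi$ denote $\xi_n$ centered at its stratum sample mean, and let $\tilde Y$ denote $Y$ centered at its stratum-by-arm sample mean. MWZ choose weights that minimize $\sum_iD(w_i)$ subject to
$$
\sum_{i:B_i=k}w_i(A_i-\pi_{n[k]})\tilde\xi_i=0,\qquad k=1,\dots,K.\tag{2.2}
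$$
They then add the weighted mean of $(A_i-\pi_{n[B_i]})\tilde Y_i/\{\pi_{n[B_i]}(1-\pi_{n[B_i]})\}$, with weights $w_i/n$, to $\hat\tau_{\rm sdim}$.

For $D(w)=(w-1)^2/2$, their estimator is the case $\lambda_n=0$ of
$$
\hat\tau=\sum_kp_{n[k]}\big(I_kY-\hat b_k^\top I_k\xi_n\big),\qquad
\hat b_k=(\hat\Sigma_k+\lambda_n\mathbf I)^+\hat\Gamma_k,\tag{2.3}
$$
where $\hat\Sigma_k=\mathbb M_k\tilde\xi\tilde\xi^\top$ and $\hat\Gamma_k=\mathbb M_k\tilde\xi\tilde Y$. A positive $\lambda_n$ corresponds to replacing (2.2) by a quadratic penalty. Up to asymptotically negligible changes, their variance estimate is
$$
\hat\varsigma^2=\sum_kp_{n[k]}\Big\{(I_kY-\hat\tau_{\rm sdim})^2+\frac{\mathbb M_k(\tilde Y-\hat b_k^\top\tilde\xi)^2}{\pi_{n[k]}(1-\pi_{n[k]})}\Big\}.\tag{2.4}
$$
The Wald statistic is $t_n=\sqrt n(\hat\tau-\tau)/\hat\varsigma$. Unless stated otherwise, $\lambda_n=0$.

For a fixed bounded limit $\xi^*$, Theorem 1 of MWZ rests on two conditions, imposed for all $a$ and $k$. The first is stability:
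$$
\mathbb P_{a[k]}\|\xi_n-\xi^*\|^2=o_P(1),\qquad \sqrt n\,I_k(\xi_n-\xi^*)=o_P(1).\tag{S}
$$
The second is the rank condition, their Assumption 3(2):
$$
\|\hat\Sigma_k^+\|=O_P(1).\tag{R}
$$
Let $\varsigma_*^2$ be the minimum of $\varsigma^2(f)$ over functions that are linear in $\xi^*$ within each stratum. If (S) and (R) hold and $\varsigma_*^2>\varsigma_H^2$, their theorem gives $\sqrt n(\hat\tau-\tau)\to N(0,\varsigma_*^2)$ and $\hat\varsigma^2\to\varsigma_*^2$. The no-harm guarantee relative to $\hat\tau_{\rm sdim}$ is the inequality $\varsigma_*^2\le\varsigma^2(0)$.

### 2.3 Information proxies that merge

Condition (R) fails when proxies are linearly independent in the sample but dependent in the limit. Limiting dependence arises in three standard situations.

1. The same model is fitted in each arm, and the treatment has no effect.
2. Poisson regression is fitted in each arm, and the treatment multiplies the conditional mean by a constant. The two limits are then proportional.
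3. The fits from all strata are used in every stratum, as in Section 3.1 of MWZ, and the strata have the same law.

## 3 Asymptotic properties

### 3.1 The limit law

Put
$$
\mathbb G^n_{a[k]}=\sqrt n(\mathbb P_{a[k]}-P_{a[k]}),\qquad T_{H,n}=\sqrt n\sum_k(p_{n[k]}-p_{[k]})\tau_{[k]}.
$$
By Lemma 1, these converge in finite-dimensional distribution to independent centered Gaussian limits $\mathbb G_{a[k]}$ and $T_H$. The covariance of $\mathbb G_{a[k]}$ is that of $P_{a[k]}$ divided by $p_{[k]}\pi_a$. Write $Z_k=\mathbb G_{1[k]}-\mathbb G_{0[k]}$.

**Assumption 3.** The proxy is $\xi_n=\xi(\cdot;\hat\theta)$, with $\theta$ of fixed dimension, and the following hold for some $\theta^*$.

1. The function $\xi$ and its first three derivatives in $\theta$ are bounded, uniformly over the covariate space and a neighborhood of $\theta^*$.
2. $\Delta_n=\sqrt n(\hat\theta-\theta^*)$ converges in distribution to $\Delta$, jointly with $T_{H,n}$ and any finite collection of variables $\mathbb G^n_{a[k]}f$ with $f$ bounded. The joint limit is centered Gaussian.
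3. Let $\xi^*$ and $\dot\xi$ be evaluated at $\theta^*$, and let $\Sigma_k=\mathrm{Var}_k\,\xi^*$. Within each stratum, the functions $1$, the components of $\xi^*$, and $\{v^\top\dot\xi\Delta:v\in\ker\Sigma_k\}$ almost surely span a space of dimension $d+1$.

Parts 1 and 2 imply (S). Part 3 is automatic when $\Sigma_k$ is nonsingular. Otherwise it says that first-order estimation error separates the merging proxies.

For $\ell\ge0$, define $f^\Delta$ on stratum $k$ by $f^\Delta=b^\top\xi^*+v^\top\dot\xi\Delta$, where $(b,v)$ minimizes
$$
\mathrm{Var}_k\big(m-b^\top\xi^*-v^\top\dot\xi\Delta\big)+\ell\|v\|^2
\quad\text{over } b\in\operatorname{range}\Sigma_k,\ v\in\ker\Sigma_k.\tag{3.1}
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $n\lambda_n\to\ell\in[0,\infty)$. Then*
$$
\big(\sqrt n(\hat\tau-\tau),\ \hat\varsigma^2\big)\xrightarrow{d}(T,V),\qquad
T=T_H+\sum_kp_{[k]}Z_k(Y-f^\Delta),\quad V=\varsigma^2(f^\Delta).
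$$
*If some $\Sigma_k$ is singular, (R) fails. When $\lambda_n=0$, the estimator changes by $o_P(n^{-1/2})$ under either of the following modifications:*

*(a) separate least-squares slopes are used in the two arms of each stratum;*

*(b) $D$ is replaced by another discrepancy satisfying Assumption 5 of MWZ, such as entropy or empirical likelihood.*

Thus calibration adjusts for a random function, and that function depends on the process $Z_k$ at which it is evaluated. With $K=1$ and arm-specific fitted values as proxies, modification (a) is the point estimator of Cohen and Fogarty (2024) and the linear calibration estimator of Bannick et al. (2025).

### 3.2 Type I error and efficiency under the null hypothesis

Let a working model $\mu(x;\beta)$, $\beta\in\mathbb R^s$, be fitted in each arm with the strata pooled, and take
$$
\xi_n=\big(\mu(\cdot;\hat\beta_1),\ \mu(\cdot;\hat\beta_0)\big)^\top.\tag{3.2}
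$$
For a given design, call a null law *regular* if Assumptions 1–3 hold with $\theta^*=(\beta^*,\beta^*)$, the function $\mu^*=\mu(\cdot;\beta^*)$ is nonconstant in every stratum, and $V>0$ almost surely. The last requirement is automatic unless $Y$ is a deterministic function of $(X,B)$. At a regular null law, $t_n\to t=T/\sqrt V$ in distribution.

Define $\varrho\in[0,1]$ by letting $(1-\varrho^2)\varsigma_*^2$ be the minimum of $\varsigma^2(f)$ over functions that are linear in $(\mu^*,\dot\mu)$ within each stratum, with $\dot\mu$ evaluated at $\beta^*$. So $\varrho^2$ is the share of the residual variance explained by the gradient of the working model.

**Theorem 2.** *Let $\lambda_n=0$. At every regular null law and for every $c>0$,*
$$
\lim_{n\to\infty}P(|t_n|>c)=P(|t|>c)\le P(\chi^2_s>c^2),\qquad ET^2\le s\,\varsigma_*^2.
$$
*Moreover, $E(t-t_0)^2\le2s\varrho^2$ for a standard normal variable $t_0$ on the same probability space.*

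The test is therefore valid when $\varrho=0$. This holds if the working model is correct, and it holds for linear least squares when $K=1$.

The next theorem shows that the upper bounds are nearly attained by standard nonlinear models. Let $\phi\in C^3(\mathbb R)$ satisfy $\phi'>0$. The *canonical model* with mean function $\phi$ is $\mu(x;\beta)=\phi(\beta^\top\bar x)$, where $\bar x=(1,x^\top)^\top\in\mathbb R^{p+1}$. It is fitted by solving
$$
\sum_{i:A_i=a}\bar X_i\{Y_i-\phi(\beta^\top\bar X_i)\}=0.
$$
Logistic and Poisson maximum likelihood are examples.

Call a law $P^\circ$ of a bounded pair $(X^\circ,Y)$ a *base law* if it has three properties:

- The population score equation has a root $\beta^\circ$ with nonzero slope.
- The covariance matrices of $X^\circ$ and of the score are nonsingular.
- $E(r\dot\mu)\ne0$, where $r$ is the residual from the linear regression of $Y$ on $(1,\mu^*)$.

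The last property says that $\varrho>0$. The misspecification may be arbitrarily mild, and the outcome may be noisy.

**Theorem 3.** *Use the proxy (3.2) with a canonical model whose mean function is not affine. Fix $c>0$, the stratum probabilities, and a design satisfying Assumption 2.*

*(i) If $\lambda_n=0$ and there are $p\ge2$ covariates, then*
$$
P(\chi^2_{p-1}>c^2)\ \le\ \sup\ \lim_{n\to\infty}P(|t_n|>c)\ \le\ P(\chi^2_{p+1}>c^2),
$$
*where the supremum is over regular null laws. It may be restricted to binary outcomes for logistic regression, and to counts for Poisson regression.*

*(ii) Base laws exist. Let $P^\circ$ be any base law and let $n\lambda_n\to\ell\in[0,\infty)$. There is $\gamma>0$ such that the following holds for every $\delta>0$ and all sufficiently large $q$. One can add $q$ covariates, which vanish outside a subgroup of probability less than $\delta$, and leave $P^\circ$ unchanged outside that subgroup, to obtain a regular null law with*
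$$
\liminf_{n\to\infty}P(|t_n|>c)\ge1-\delta,\qquad ET^2\ge\gamma\,q\,\varsigma^2(0).
$$

Table 1 evaluates part (i).

**Table 1.** Bounds on the worst-case asymptotic type I error at nominal level 0.05.

| Number of covariates $p$ | 3 | 5 | 7 | 9 | 11 |
|---|---|---|---|---|---|
| Lower bound | 0.146 | 0.427 | 0.698 | 0.871 | 0.954 |
| Upper bound | 0.428 | 0.699 | 0.872 | 0.955 | 0.987 |

The mechanism is easiest to see for logistic regression. Suppose a subgroup has no events, although the model assigns it a small positive risk. Let $U$ be a vector of irrelevant covariates recorded in that subgroup. The fitted coefficients of $U$ in arm $a$ are then approximately proportional to the sample mean $\bar U_a$. So the difference between the two fits contains the term $(\bar U_1-\bar U_0)^\top U$, which is the most imbalanced linear combination of $U$.

Calibration gives the difference between the fits a large coefficient, because it helps to correct misspecification elsewhere. The imbalanced combination enters the residual as a by-product. In the extreme case, $t_n^2$ behaves like Hotelling's statistic for baseline balance in $U$, but is compared with a $\chi_1^2$ critical value.

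Theorems 2 and 3 show that the worst-case variance ratio against $\hat\tau_{\rm sdim}$ has exact order $p$. They also show that, for $K=1$ and $p\ge3$, the linear model is the only canonical model whose calibrated test is valid at all regular null laws.

## 4 Extensions

### 4.1 Cross-stratum borrowing and cross-fitting

For cross-stratum borrowing, fit the canonical model in each arm of each stratum and use all $2K$ fits as the proxy.

For cross-fitting, split each arm of each stratum into $L\ge2$ parts whose sizes differ by at most one, independently of covariates and outcomes. Compute (2.3) and (2.4) on each fold, with (3.2) fitted on the other folds. Average the point estimates and the variance estimates over folds, and let $t_n^{\rm CF}$ be the resulting Wald statistic.

**Theorem 4.** *Use a canonical model whose mean function is not affine, and let $\lambda_n=0$. Fix $c>0$, the stratum probabilities, and a design satisfying Assumption 2. The suprema below are over null laws with $p$ bounded covariates that satisfy Assumption 1. The outcomes may be restricted as in Theorem 3(i).*

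*(i) With cross-stratum borrowing, $K\ge2$ and $p\ge2K$,*
$$
\sup\ \liminf_{n\to\infty}P(|t_n|>c)\ge P\big(\mathcal B\,\chi^2_{p-2K+1}>c^2\big),
$$
*where $\mathcal B\sim{\rm Beta}(1/2,K-1)$ is independent of the chi-squared variable.*

*(ii) Let $N_0,\dots,N_L$ be independent standard normal variables, and put*
$$
a_\iota=\Big(\sum_{1\le j\le L,\ j\ne\iota}N_j\Big)^{-1},\qquad
\sigma_L^2=\frac{L-2}{L-1}+\frac{(\sum_{\iota=1}^L a_\iota)^2}{(L-1)\sum_{\iota=1}^L a_\iota^2}.
$$
*Then*
$$
\liminf_{p\to\infty}\ \sup\ \liminf_{n\to\infty}P(|t_n^{\rm CF}|>c)\ge P(\sigma_L|N_0|>c).
$$
*Here $\sigma_2^2$ is distributed as $2\cos^2\vartheta$ for a uniform angle $\vartheta$, and $\sigma_L^2\to2$ in probability as $L\to\infty$.*

The bound in (i) tends to one as $p\to\infty$. At nominal level 5%, the bound in (ii) exceeds 6% for two folds and tends to about 16.6% as the number of folds grows.

### 4.2 The cost of invariance

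The failure comes from rescaling a vanishing proxy. The next result shows that, if (S) is all that is known about the proxy, a procedure that sees only the proxy values must give up this invariance in order to gain power.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $K=1$ and the outcomes are binary. Consider tests that depend only on $(Y_i,A_i,\xi_n(X_i))_{i\le n}$ and are unchanged when $\xi_n$ is multiplied by a positive constant. Suppose their rejection probability has limit superior at most $\alpha\in(0,1)$ for every null law and every proxy satisfying (S) with a bounded limit and $\varsigma_*^2>0$.*

*Take any sequence of alternatives with $P\{Y(a)=1\}=\nu+(a-\pi)h/\sqrt n$, where $\nu\in(0,1)$ and $h>0$, and any fixed bounded proxy. Then the limit superior of the power is at most*
$$
\Phi\Big(h\sqrt{\omega/\{\nu(1-\nu)\}}-\Phi^{-1}(1-\alpha)\Big),
$$
*which is the limiting power of the unadjusted one-sided test.*

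## 5 Restoring validity by penalized calibration

In this section the law may depend on $n$. The results therefore cover the null, local alternatives and fixed alternatives together.

**Assumption 4.** Assumptions 1 and 2 hold along the sequence of laws, with uniformly bounded outcomes and with the $p_{[k]}$ bounded away from zero. The dimension $d$ is fixed and $n\lambda_n\to\infty$. There are uniformly bounded nonrandom functions $\xi_n^*$ such that, for all $a$ and $k$,
$$
\mathbb P_{a[k]}\|\xi_n-\xi_n^*\|^2+n\|I_k(\xi_n-\xi_n^*)\|^2=o_P(\lambda_n).\tag{5.1}
$$

No eigenvalue condition is imposed. For smooth proxies with root-$n$ consistent parameters, the left side of (5.1) is $O_P(1/n)$, so $n\lambda_n\to\infty$ suffices. For a general learner satisfying (S), condition (5.1) holds if $\lambda_n$ decreases slowly enough.

On stratum $k$, define
$$
f_n=\xi_n^{*\top}\big(\mathrm{Var}_k\,\xi_n^*+\lambda_n\mathbf I\big)^{-1}\mathrm{Cov}_k(\xi_n^*,m).
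$$

**Theorem 6.** *Suppose Assumption 4 holds and $\liminf_n\varsigma^2(f_n)>0$. Then $t_n\xrightarrow{d}N(0,1)$ and $\hat\varsigma^2=\varsigma^2(f_n)+o_P(1)$. For any vectors $b_1,\dots,b_K$,*
$$
\varsigma^2(f_n)\le\varsigma^2\big(b_B^\top\xi_n^*\big)+\frac{\lambda_n}{\omega}\sum_kp_{[k]}\|b_k\|^2.\tag{5.2}
$$

Taking $b_k=0$ recovers the no-harm guarantee. If the law and $\xi^*$ are fixed and $\lambda_n\to0$, then $\varsigma^2(f_n)\to\varsigma_*^2$. The normal limit of MWZ thus holds for the penalized estimator without (R).

The threshold is exact for nonlinear canonical models. If $n\lambda_n$ does not tend to infinity, Theorem 3(ii) applies along a subsequence, and the level fails once there are enough covariates.

The penalty discards the direction in which the two fits differ. That direction is informative when $\varrho>0$, and it can be recovered by calibrating on the whole gradient.

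**Corollary 1.** *Suppose the laws and the design are as in Assumption 4, with $\varsigma^2(m)$ bounded away from zero. Let $\mu$ and its first three derivatives in $\beta$ be uniformly bounded on a convex parameter set. Suppose $\hat\beta_a$ and nonrandom $\beta_{a,n}$ lie in this set, with $\hat\beta_a-\beta_{a,n}=O_P(n^{-1/2})$. Use*
$$
\xi_n=\big(\mu(\cdot;\hat\beta_1),\ \mu(\cdot;\hat\beta_0),\ \dot\mu(\cdot;\hat\beta_0)^\top\big)^\top,\qquad \lambda_n\to0,\quad n\lambda_n\to\infty.
$$
*Then $t_n\xrightarrow{d}N(0,1)$.*

*Let $\varsigma_{*,n}^2$ be the minimum of $\varsigma^2(f)$ over functions that are linear in $\mu(\cdot;\beta_{1,n})$ and $\mu(\cdot;\beta_{0,n})$ within each stratum. Then $\varsigma^2(f_n)\le\varsigma_{*,n}^2+o(1)$ in each of the following cases:*

*(i) the law and the $\beta_{a,n}$ do not depend on $n$;*

*(ii) $\beta_{1,n}-\beta_{0,n}\to0$, and the eigenvalues of $\mathrm{Var}_k(\mu,\dot\mu^\top)^\top$ at $\beta_{0,n}$ are bounded away from zero for every $k$.*

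*At a fixed regular null law, with $\beta_{a,n}=\beta^*$, the asymptotic variance is $(1-\varrho^2)\varsigma_*^2$.*

For example, one may take $\lambda_n=n^{-1/2}$. The quantity $\varrho^2$, which bounds the distortion in Theorem 2, is then exactly the relative variance reduction at the null.

## Appendix A. Some useful lemmas

**Lemma 1.** *Let the laws and the design be as in Assumption 4. Let $f_{a[k]}$, possibly depending on $n$, have bounded variances and supremum norms $o(\sqrt n)$. For every real $u$,*
$$
E\exp\Big\{\mathrm i\Big(uT_{H,n}+\sum_{a,k}\mathbb G^n_{a[k]}f_{a[k]}\Big)\Big\}
-\exp\Big\{-\frac{u^2\varsigma_H^2}{2}-\sum_{a,k}\frac{\mathrm{Var}_{P_{a[k]}}f_{a[k]}}{2p_{[k]}\pi_a}\Big\}\to0.
$$

*Proof.* We use the conditioning argument of MWZ. Given all strata and assignments, the $2K$ samples are independent, and each is i.i.d. Their sizes are $n\{p_{[k]}\pi_a+o_P(1)\}$.

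Hence $\sum_{a,k}\mathbb G^n_{a[k]}f_{a[k]}$ is conditionally a sum of independent centered terms with a common bound that is $o_P(1)$. Its conditional variance is $\sum_{a,k}\mathrm{Var}(f_{a[k]})/(p_{[k]}\pi_a)+o_P(1)$. By the Lindeberg expansion, its conditional characteristic function differs from the corresponding Gaussian one by a bounded $o_P(1)$ term.

The variable $T_{H,n}=n^{-1/2}\sum_i(\tau_{[B_i]}-\tau)$ is fixed by the conditioning, and it is a normalized sum of bounded i.i.d. variables. Taking expectations proves the claim. ∎

**Lemma 2.** *Let $Z$ be a centered linear Gaussian process on a finite-dimensional inner product space, with $EZ(f)^2=\|f\|^2$. Let $\Lambda\in\mathbb R^s$ be jointly centered Gaussian with $Z$. Let $v$ be a measurable map from $\mathbb R^s$ into that space, with $\|v\|\le1$ and $v(a\delta)=v(\delta)$ for $a>0$. Then $Z(v(\Lambda))^2$ is stochastically at most $\chi^2_s$, and it has no atom except possibly at zero.*

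*Proof.* The claim is immediate if $\Lambda=0$ almost surely. Otherwise write $\Lambda=\mathbf CW$, where $W\sim N(0,\mathbf I_{s'})$ is a linear function of $\Lambda$ and $1\le s'\le s$. Gaussian regression gives
$$
Z(f)=a(f)^\top W+Z'(f),\qquad \|a(f)\|^2+EZ'(f)^2=\|f\|^2,
$$
with $Z'$ independent of $W$.

The direction $W/\|W\|$ determines $v(\Lambda)$ and is independent of $(\|W\|,Z')$. Given this direction, $Z(v(\Lambda))$ is therefore distributed as $\alpha_1R+\alpha_2N$. Here $R^2\sim\chi^2_{s'}$, $R\ge0$, $N$ is an independent standard normal variable, and $\alpha_1^2+\alpha_2^2\le1$.

Take independent $W',W''\sim N(0,\mathbf I_{s'})$. For fixed $\alpha_1,\alpha_2$,
$$
\alpha_1R+\alpha_2N\overset d=(\alpha_1W'+\alpha_2W'')^\top W'/\|W'\|.
$$
The square of the right side is at most $\|\alpha_1W'+\alpha_2W''\|^2\sim(\alpha_1^2+\alpha_2^2)\chi^2_{s'}$. The conditional law is continuous unless $\alpha_1=\alpha_2=0$. Averaging over the direction completes the proof. ∎

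**Lemma 3.** *If $\phi$ is not affine, there is a base law in which $X^\circ$ is a scalar with three support points and $Y$ is a function of $X^\circ$. The outcome can be binary for logistic regression and a count for Poisson regression.*

*Proof.* We first find three points on which at least one of $\phi'(x)$ and $x\phi'(x)$ lies outside the span of $1$ and $\phi(x)$. Suppose there are none. Fix two points and vary the third. Since $\phi$ is injective, there are constants such that, on all of $\mathbb R$,
$$
\phi'=c_1+c_2\phi,\qquad x\phi'=c_3+c_4\phi.
$$
As $\phi$ is not affine, $c_2\ne0$, so $\phi'$ is a positive multiple of $e^{c_2x}$. The second identity then puts $xe^{c_2x}$ in the span of $1$ and $e^{c_2x}$, which is impossible.

Label the points $x_1<x_2<x_3$. Choose $y_1=y_3<\phi(x_1)$ and $y_2>\phi(x_2)$. For logistic regression take $(0,1,0)$. For Poisson regression take $(0,y_2,0)$ with $y_2$ a large integer. Give the points $(x_j,y_j)$ probabilities $w_j$ proportional to
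$$
\frac{x_3-x_2}{\phi(x_1)-y_1},\qquad\frac{x_3-x_1}{y_2-\phi(x_2)},\qquad\frac{x_2-x_1}{\phi(x_3)-y_3}.
$$
The vector with entries $w_j\{y_j-\phi(x_j)\}$ is proportional to $(x_2-x_3,\ x_3-x_1,\ x_1-x_2)$. It is orthogonal to $(1,1,1)$ and to $(x_1,x_2,x_3)$, so $\beta^\circ=(0,1)^\top$ solves the score equation. All three residuals are nonzero, so the score has a nonsingular covariance matrix.

The outcome is not monotone in $x$, so $r\ne0$. Hence $r$ spans the one-dimensional orthogonal complement of $\{1,\phi\}$. Since $\dot\mu=(\phi',x\phi')^\top$, the choice of points gives $E(r\dot\mu)\ne0$. ∎

## Appendix B. Proofs for the main theorems

### B.1 Proof of Theorem 1

**Change of basis.** Fix $k$. Let the columns of $\mathbf E$ and $\mathbf F$ be orthonormal bases of the range and kernel of $\Sigma_k$. Define
$$
\zeta_n=\begin{pmatrix}\mathbf E^\top\xi_n\\ \sqrt n\,\mathbf F^\top(\xi_n-\xi^*)\end{pmatrix},\qquad
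\zeta(\delta)=\begin{pmatrix}\mathbf E^\top\xi^*\\ \mathbf F^\top\dot\xi\,\delta\end{pmatrix}.
$$
The function $\mathbf F^\top\xi^*$ is almost surely constant on stratum $k$. Thus $\zeta_n$ is an invertible affine transform of $\xi_n$ there.

The slope $\hat b_k$ minimizes $\mathbb M_k(\tilde Y-b^\top\tilde\xi)^2+\lambda_n\|b\|^2$. Substituting $b=\mathbf Ea_1+\sqrt n\,\mathbf Fa_2$ turns this criterion into
$$
\mathbb M_k(\tilde Y-a^\top\tilde\zeta_n)^2+\lambda_n\|a_1\|^2+n\lambda_n\|a_2\|^2,\tag{B.1}
$$
and gives $b^\top I_k\xi_n=a^\top I_k\zeta_n$.

**Expansion.** Uniformly in the covariates,
$$
\xi_n=\xi^*+n^{-1/2}\dot\xi\Delta_n+\tfrac12n^{-1}\ddot\xi[\Delta_n,\Delta_n]+O_P(n^{-3/2}).
$$
For a fixed bounded function $f$ of the covariates, $\sqrt nI_kf=(\mathbb G^n_{1[k]}-\mathbb G^n_{0[k]})f=O_P(1)$. Applying this to the entries of $\dot\xi$ and $\ddot\xi$ gives
$$
\sup\|\zeta_n-\zeta(\Delta_n)\|=O_P(n^{-1/2}),\qquad
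\sqrt n\,I_k\{\zeta_n-\zeta(\Delta_n)\}=O_P(n^{-1/2}).\tag{B.2}
$$
The empirical moments of $\zeta(\delta)$ are polynomials in $\delta$ whose coefficients obey the law of large numbers. Therefore
$$
\mathbb M_k\tilde\zeta_n\tilde\zeta_n^\top=\mathrm{Var}_k\,\zeta(\Delta_n)+o_P(1),\qquad
\mathbb M_k\tilde\zeta_n\tilde Y=\mathrm{Cov}_k\{\zeta(\Delta_n),m\}+o_P(1).\tag{B.3}
$$

**Passage to the limit.** By Assumption 3(3), $\mathrm{Var}_k\,\zeta(\Delta)$ is almost surely nonsingular. By (B.3) and the continuous mapping theorem, the minimizer $\hat a_k$ of (B.1) converges to the minimizer of (3.1), written in the basis $(\mathbf E,\mathbf F)$. The convergence is joint over $k$ and with the variables in Assumption 3(2). Now
$$
\sqrt n(\hat\tau-\tau)=T_{H,n}+\sum_kp_{n[k]}\big\{(\mathbb G^n_{1[k]}-\mathbb G^n_{0[k]})Y-\hat a_k^\top\sqrt n\,I_k\zeta_n\big\}.
$$
Together with (B.2), this gives the limit $T$. Expanding the square in (2.4) and using (B.3) gives $V$, jointly with $T$.

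With probability tending to one, $\hat\Sigma_k$ is nonsingular. If $\Sigma_k$ is singular, then $\mathbf F^\top\hat\Sigma_k\mathbf F=O_P(1/n)$, so (R) fails.

**The two modifications.** Both are affine invariant, so they can be computed from $\zeta_n$.

In (a), $\hat a_k$ is replaced by $(1-\pi_{n[k]})\hat a_{1k}+\pi_{n[k]}\hat a_{0k}$, where the slope in arm $j$ satisfies
$$
\hat a_{jk}=\{\mathrm{Var}_k\,\zeta(\Delta_n)\}^{-1}\mathrm{Cov}_k\{\zeta(\Delta_n),Y(j)\}+o_P(1).
$$
The combined slope is $\hat a_k+o_P(1)$, and $I_k\zeta_n=O_P(n^{-1/2})$.

In (b), put $\Xi_i=(A_i-\pi_{n[k]})\tilde\zeta_{n,i}$ for units in stratum $k$. The weights are $\rho'(\hat\gamma^\top\Xi_i)$, where $\hat\gamma$ maximizes $\sum_i\rho(\gamma^\top\Xi_i)$. Under Assumption 5 of MWZ, the dual function $\rho$ is concave and $C^3$ near zero, with $\rho'(0)=1$ and $\rho''(0)<0$.

We have $\max_i\|\Xi_i\|=O_P(1)$. The mean of the $\Xi_i$ is $O_P(n^{-1/2})$, and their second-moment matrix has an $O_P(1)$ inverse. A quadratic expansion and concavity give $\hat\gamma=O_P(n^{-1/2})$. Expanding the first-order condition then shows that the weights differ from the quadratic weights by $O_P(1/n)$, uniformly in $i$. The estimators therefore differ by $O_P(1/n)$. ∎

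### B.2 Proof of Theorem 2

Under a null law, $T_H=0$ and $\varsigma_H^2=0$. Identify functions that differ by a constant in each stratum, and put
$$
\langle f,g\rangle=\sum_kp_{[k]}\mathrm{Cov}_k(f,g),\qquad Z(f)=\omega^{1/2}\sum_kp_{[k]}Z_k(f).
$$
Then $EZ(f)^2=\|f\|^2$, and Theorem 1 reads
$$
\omega^{1/2}T=Z(Y-f^\Delta),\qquad \omega V=\|Y-f^\Delta\|^2.\tag{B.4}
$$

Let $\Lambda$ be the limit of $\sqrt n(\hat\beta_1-\hat\beta_0)$. The kernel of $\Sigma_k$ is spanned by $(1,-1)^\top$. So $f^\Delta$ is, in each stratum, the projection of $Y$ on the span of $\mu^*$ and $\dot\mu^\top\Lambda$. It depends only on the direction of $\Lambda$.

Let $r$ be the residual of $Y$ after projection on $\mu^*$ alone in each stratum. Then $\|r\|^2=\omega\varsigma_*^2$ and
$$
(1-\varrho^2)\|r\|^2\le\|Y-f^\Delta\|^2=\langle Y-f^\Delta,r\rangle\le\|r\|^2.
$$
Lemma 2 with $v=(Y-f^\Delta)/\|Y-f^\Delta\|$ gives the tail bound. It also shows that $c$ is a continuity point of the law of $|t|$. Lemma 2 with $(Y-f^\Delta)/\|r\|$ gives $ET^2\le s\varsigma_*^2$.

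Finally, put $v_0=r/\|r\|$ and $t_0=Z(v_0)$. Then
$$
\|v-v_0\|^2=2\big(1-\|Y-f^\Delta\|/\|r\|\big)\le2\varrho^2.
$$
If $\varrho=0$, then $t=t_0$. Otherwise apply Lemma 2 to $(v-v_0)/(\sqrt2\varrho)$. ∎

### B.3 Proof of Theorem 3

**Construction.** Fix a base law, an integer $q\ge1$ and $\epsilon\in(-1,0)$. Choose $(x^\dagger,y^\dagger)$ with
$$
y^\dagger-\phi(\beta^{\circ\top}\bar x^\dagger)=\epsilon.
$$
For logistic and Poisson regression we can take $y^\dagger=0$, because the slope of $\beta^\circ$ is nonzero.

For $\eta\in(0,1)$, define a law of $X=(X^\circ,U)$ and $Y$ as follows.

- With probability $1-\eta$, draw $(X^\circ,Y)$ from $P^\circ$ and set $U=0$.
- With probability $\eta$, set $(X^\circ,Y)=(x^\dagger,y^\dagger)$ and draw $U$ uniformly from $\{-1,1\}^q$.

Let $Y(1)=Y(0)=Y$, and let $B$ be independent of $(X,Y)$. The functions $e_j=U_j/\sqrt\eta$ are orthonormal, and they are orthogonal to every function of $(X^\circ,Y)$.

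**The fitted models.** By symmetry in $U$ and the implicit function theorem, for small $\eta$ the population score has a root $\beta^*=(\beta^\eta,0)$, with $\beta^\eta\to\beta^\circ$ as $\eta\to0$. The residual $\epsilon_\eta=y^\dagger-\phi(\beta^{\eta\top}\bar x^\dagger)$ tends to $\epsilon$. The matrix $\mathbf H=E\{\phi'(\beta^{*\top}\bar X)\bar X\bar X^\top\}$ is positive definite and block diagonal.

Given the strata and assignments, each arm is an i.i.d. sample from this law. The score is the gradient of a smooth concave criterion. The usual expansion of such estimators (van der Vaart, 1998, Chapter 5) gives
$$
\sqrt n(\hat\beta_a-\beta^*)=\sum_kp_{[k]}\mathbb G^n_{a[k]}\psi+o_P(1),\qquad \psi=\mathbf H^{-1}\bar X(Y-\mu^*).
$$
So Assumption 3(1)–(2) holds, and $\Lambda=\omega^{-1/2}Z(\psi)$.

Write $\phi'_\dagger=\phi'(\beta^{\eta\top}\bar x^\dagger)$. For the coordinate $U_j$, the diagonal entry of $\mathbf H$ is $\eta\phi'_\dagger$, the score is $\sqrt\eta\,\epsilon_\eta e_j$, and the gradient of $\mu$ is $\sqrt\eta\,\phi'_\dagger e_j$. Let $g$ be the residual of $\dot\mu^\top Z(\psi)$ after projection on $\mu^*$. It follows that
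$$
g=g_0+\epsilon_\eta\sum_{j=1}^qz_je_j,\qquad z_j=Z(e_j),\qquad g_0=h_0^\top Z(\psi_0).\tag{B.5}
$$
Here $\psi_0$ is the part of $\psi$ belonging to $(1,X^\circ)$, and $h_0$ is the corresponding part of $\dot\mu$ with its projection on $\mu^*$ removed.

The $z_j$ are independent standard normal variables, independent of $Z(r)$, $Z(h_0)$ and $Z(\psi_0)$. Put $Q=\sum_jz_j^2\sim\chi^2_q$. Since $g\ne0$ almost surely, Assumption 3(3) holds.

Solving (3.1) gives $Y-f^\Delta=r-\langle r,g\rangle g/(\|g\|^2+2\omega\ell)$. Hence
$$
\omega^{1/2}T=Z(r)-\frac{\langle r,g_0\rangle\{Z(g_0)+\epsilon_\eta Q\}}{\|g_0\|^2+\epsilon_\eta^2Q+2\omega\ell},\qquad 0<\omega V\le\|r\|^2.\tag{B.6}
$$
Positivity holds because $r\ne0$, and $g$ has a nonzero component along the $e_j$ while $r$ has none. The law is therefore regular.

**Letting $\eta\to0$.** Keep $q$ and $\epsilon$ fixed. The covariance matrix of $(r,h_0,\psi_0)$ converges to its value under $P^\circ$. The pair $(T,V)$ is a continuous function of this matrix, of $Z(r,h_0,\psi_0)$, of $\epsilon_\eta\neq0$ and of $Q>0$. So $(T,V,t)$ converges in distribution to the same expression with $r$ and $g_0$ computed under $P^\circ$, and with $\epsilon$ in place of $\epsilon_\eta$.

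By the portmanteau theorem and Fatou's lemma, strict lower bounds on $P(|t|>c)$ and $ET^2$ for this limit also hold for all small $\eta>0$. The variance $\varsigma^2(0)$ converges as well. It therefore suffices to work with the limit.

**Part (ii).** Base laws exist by Lemma 3. Under any base law,
$$
\langle r,g_0\rangle=E(r\dot\mu)^\top Z(\psi_0)
$$
is a nondegenerate normal variable. Take $\epsilon=-q^{-1/2}$ and let $q\to\infty$. Since $Q/q\to1$, (B.6) gives
$$
\frac{\omega^{1/2}T}{\sqrt q}\xrightarrow{d}\frac{\langle r,g_0\rangle}{\|g_0\|^2+1+2\omega\ell},
$$
and this limit is almost surely nonzero. As $V$ is bounded, $|t|\to\infty$ in probability. Fatou's lemma gives $\liminf_qET^2/q>0$. For each large $q$, choose $\eta<\delta$ small enough.

**Part (i).** The upper bound is Theorem 2 with $s=p+1$. For the lower bound, take the base law of Lemma 3 and $q=p-1$.

Under that law, the orthogonal complement of $\{1,\mu^*\}$ is spanned by $e_0=r/\|r\|$. Thus $g_0=Ne_0$, where $N$ is a nondegenerate centered normal variable. With $z_0=Z(e_0)$,
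$$
\frac{\omega^{1/2}T}{\|r\|}=\frac{\epsilon Q(\epsilon z_0-N)}{N^2+\epsilon^2Q},\qquad
\frac{\omega V}{\|r\|^2}=\frac{\epsilon^2Q}{N^2+\epsilon^2Q},\qquad
t^2=Q\,\frac{(N-\epsilon z_0)^2}{N^2+\epsilon^2Q}.
$$
As $\epsilon\to0$, $t^2\to Q\sim\chi^2_{p-1}$ almost surely. ∎

### B.4 Proof of Theorem 4

Use the laws from the proof of Theorem 3(i). The passage $\eta\to0$ applies equally to finitely many independent copies of $Z$, so we again work with its limit.

**Part (i).** The fit in arm $a$ of stratum $k$ has limiting scaled error $\mathbb G_{a[k]}\psi$. The kernel of each $\Sigma_k$ consists of the vectors $(v_{a[k]})$ whose entries sum to zero, and it has dimension $J=2K-1$.

Each such vector defines a process $\sum_{a,k}v_{a[k]}\mathbb G_{a[k]}$. The process $Z$ is of this form. Complete its coefficient vector to an orthonormal basis of the kernel for the inner product $\sum_{a,k}v_{a[k]}v'_{a[k]}/(p_{[k]}\pi_a)$. This gives independent copies $Z^{(1)}=Z,Z^{(2)},\dots,Z^{(J)}$.

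By Theorem 1 and (B.5), $Y-f^\Delta$ is the residual of $r$ after projection on
$$
g^{(j)}=N_je_0+\epsilon\sum_{i=1}^qz_{ij}e_i,\qquad z_{ij}=Z^{(j)}(e_i),\quad j=1,\dots,J.
$$
The $N_j$ are i.i.d. nondegenerate centered normal variables, independent of $\mathbf z=(z_{ij})$. Since $q\ge J$, the Wishart matrix $\mathbf W=\mathbf z^\top\mathbf z$ is almost surely nonsingular. This also verifies Assumption 3(3) for small $\eta>0$.

Put $N=(N_1,\dots,N_J)^\top$ and $\kappa=N^\top\mathbf W^{-1}N$. The projection coefficients of $e_0$ are
$$
(NN^\top+\epsilon^2\mathbf W)^{-1}N=\frac{\mathbf W^{-1}N}{\epsilon^2+\kappa}.
$$
Consequently
$$
\frac{\omega^{1/2}T}{\|r\|}=\frac{\epsilon^2z_0-\epsilon N_1}{\epsilon^2+\kappa},\qquad
\frac{\omega V}{\|r\|^2}=\frac{\epsilon^2}{\epsilon^2+\kappa}.
$$
As $\epsilon\to0$,
$$
t^2\to\frac{N_1^2}{\|N\|^2}\cdot\frac{\|N\|^2}{\kappa}.
$$
The first factor is ${\rm Beta}(1/2,K-1)$. The second is $\chi^2_{q-J+1}$ and independent of $N$ (Muirhead, 1982, Theorem 3.2.12). Finally, $q-J+1=p-2K+1$.

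**Part (ii).** Condition also on the fold labels in Lemma 1. The folds then yield independent copies $Z^{(1)},\dots,Z^{(L)}$ of $Z$, and the proof of Theorem 1 applies to all folds jointly.

Let $N_\iota$, $z_\iota\in\mathbb R^q$ and $z_{0\iota}$ be the variables built from $Z^{(\iota)}$. A subscript $-\iota$ denotes the sum over the other folds. In fold $\iota$, the random proxy is proportional to $N_{-\iota}e_0+\epsilon\sum_j(z_{-\iota})_je_j$. The limiting statistic is therefore $\sum_\iota T_\iota/(\sum_\iota V_\iota)^{1/2}$, where
$$
T_\iota=\frac{\epsilon^2\|z_{-\iota}\|^2z_{0\iota}-\epsilon N_{-\iota}\,z_\iota^\top z_{-\iota}}{N_{-\iota}^2+\epsilon^2\|z_{-\iota}\|^2},\qquad
V_\iota=\frac{\epsilon^2\|z_{-\iota}\|^2}{N_{-\iota}^2+\epsilon^2\|z_{-\iota}\|^2}.
$$
Put $a_\iota=1/N_{-\iota}$. As $\epsilon\to0$, the absolute value of the statistic tends to
$$
\frac{\big|\sum_{\iota<j}(a_\iota+a_j)z_\iota^\top z_j\big|}{\big(\sum_\iota a_\iota^2\|z_{-\iota}\|^2\big)^{1/2}},
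$$
which does not depend on the common variance of the $N_\iota$.

As $q\to\infty$, the variables $z_\iota^\top z_j/\sqrt q$, $\iota<j$, converge to independent standard normal variables, and $\|z_{-\iota}\|^2/q\to L-1$. All of these are independent of the $a_\iota$. The identity
$$
\sum_{\iota<j}(a_\iota+a_j)^2=(L-2)\sum_\iota a_\iota^2+\Big(\sum_\iota a_\iota\Big)^2
$$
shows that the limit is distributed as $\sigma_L|N_0|$.

For two folds, $\sigma_2^2=(N_1+N_2)^2/(N_1^2+N_2^2)$, which has the stated law. As $L\to\infty$, $\max_\iota|N_\iota|/|\sum_\iota N_\iota|\to0$ in probability. So $a_\iota/a_1\to1$ uniformly in $\iota$, and $\sigma_L^2\to2$. ∎

### B.5 Proof of Theorem 5

Let $\xi$ be the fixed proxy. Choose uniformly bounded measurable maps $F_{n,y,a}:(0,1)\to\mathbb R^d$ that carry the uniform law to the conditional law of $\xi(X)$ given $Y(a)=y$ under the $n$th alternative.

Define a randomized test based on $(Y_i,A_i)_{i\le n}$ alone. It draws independent uniform variables $X_i'$ and applies the given test to $(Y_i,A_i,F_{n,Y_i,A_i}(X_i'))_{i\le n}$. Under the alternative, it has exactly the power of the given test with proxy $\xi$.

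Now take the null law in which $Y(1)=Y(0)\sim{\rm Bernoulli}(\nu)$ and $X$ is an independent uniform variable. The $X_i$ are almost surely distinct, so we may define a proxy by
$$
\xi_n(X_i)=n^{-1}F_{n,Y_i,A_i}(X_i),
$$
with value zero elsewhere. It satisfies (S) with $\xi^*=0$, and $\varsigma_*^2>0$. By scale invariance, the given test with this proxy has the same null rejection probability as the randomized test. The randomized test therefore has asymptotic level at most $\alpha$.

The log likelihood ratio of $(Y_i,A_i)_{i\le n}$ between the alternative and this null is
$$
\frac h{\sqrt n}\sum_i\frac{(A_i-\pi)(Y_i-\nu)}{\nu(1-\nu)}-\frac{h^2\omega}{2\nu(1-\nu)}+o_P(1).
$$
The first term is asymptotically normal with variance $h^2\omega/\{\nu(1-\nu)\}$. The Neyman–Pearson lemma and Le Cam's third lemma give the bound. ∎

### B.6 Proofs of Theorem 6 and Corollary 1

**Theorem 6.** Fix $k$ and put
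$$
\Sigma=\mathrm{Var}_k\,\xi_n^*,\qquad\Gamma=\mathrm{Cov}_k(\xi_n^*,m),\qquad\mathbf R=(\Sigma+\lambda_n\mathbf I)^{-1/2}.
$$
Let $\bar\xi^*=E(\xi_n^*\mid B=k)$, and define $u=\mathbf R(\xi_n^*-\bar\xi^*)$ and $\hat u=\mathbf R(\xi_n-\bar\xi^*)$. Then
$$
\mathrm{Var}_k\,u+\lambda_n\mathbf R^2=\mathbf I,\qquad \sup\|u\|=O(\lambda_n^{-1/2})=o(\sqrt n).
$$
By the Cauchy–Schwarz inequality, $a=\mathbf R\Gamma=\mathrm{Cov}_k(u,m)$ is bounded. On stratum $k$, $f_n$ equals $a^\top u$ up to a constant.

We have $E(\|u\|^4\mid B=k)\le d\sup\|u\|^2=o(n)$. Apply Chebyshev's inequality conditionally on the strata and assignments. In each arm, the empirical means of $u$, $uu^\top$ and $uY$ then differ from their expectations by $o_P(1)$. Also $\sqrt nI_ku=O_P(1)$.

Since $\|\mathbf R\|^2\le1/\lambda_n$, condition (5.1) gives, for $j=0,1$,
$$
\mathbb P_{j[k]}\|\hat u-u\|^2=o_P(1),\qquad\sqrt n\,I_k(\hat u-u)=o_P(1).
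$$
It follows that
$$
\mathbf R(\hat\Sigma_k+\lambda_n\mathbf I)\mathbf R=\mathbf I+o_P(1),\qquad
\mathbf R\hat\Gamma_k=a+o_P(1),\qquad
\mathbf R^{-1}\hat b_k=a+o_P(1).
$$
Hence
$$
\sqrt n\,\hat b_k^\top I_k\xi_n=(\mathbf R^{-1}\hat b_k)^\top\sqrt n\,I_k\hat u=\sqrt n\,I_kf_n+o_P(1).
$$
Summing over strata,
$$
\sqrt n(\hat\tau-\tau)=T_{H,n}+\sum_kp_{[k]}(\mathbb G^n_{1[k]}-\mathbb G^n_{0[k]})(Y-f_n)+o_P(1).
$$
After centering, $f_n$ has bounded variance and supremum norm $o(\sqrt n)$. Lemma 1 therefore gives $\sqrt n(\hat\tau-\tau)/\varsigma(f_n)\to N(0,1)$. The same moment approximations in (2.4) give $\hat\varsigma^2=\varsigma^2(f_n)+o_P(1)$.

The coefficient of $f_n$ on stratum $k$ minimizes $\mathrm{Var}_k(m-b^\top\xi_n^*)+\lambda_n\|b\|^2$. Together with (2.1), this proves (5.2). ∎

**Corollary 1.** Let $\xi_n^*$ be the proxy evaluated at the $\beta_{a,n}$. A first-order Taylor expansion writes $\xi_n-\xi_n^*$ as a combination of bounded nonrandom functions with $O_P(n^{-1/2})$ coefficients, plus a uniform $O_P(1/n)$ remainder. So the left side of (5.1) is $O_P(1/n)$. As $\varsigma^2(f_n)\ge\varsigma^2(m)$, Theorem 6 applies.

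In case (i), use (5.2) with fixed optimal coefficients. It shows that $\varsigma^2(f_n)$ converges to the minimum of $\varsigma^2$ over the stratum-wise span of the augmented proxy. This minimum is at most $\varsigma^2_{*,n}$, and it equals $(1-\varrho^2)\varsigma_*^2$ at a regular null law.

In case (ii), put $\delta_n=\beta_{1,n}-\beta_{0,n}$ and $\mu_a=\mu(\cdot;\beta_{a,n})$. If $\delta_n\ne0$, then uniformly in the covariates,
$$
\frac{\mu_1-\mu_0}{\|\delta_n\|}=\dot\mu(\cdot;\beta_{0,n})^\top\frac{\delta_n}{\|\delta_n\|}+O(\|\delta_n\|).
$$
By the eigenvalue condition, the function attaining $\varsigma_{*,n}^2$ has bounded coefficients on $\mu_0$ and $(\mu_1-\mu_0)/\|\delta_n\|$. It is therefore within $o(1)$ of a combination of the components of $\xi_n^*$ with bounded coefficients. If $\delta_n=0$, it is itself such a combination. Applying (5.2) with $\lambda_n\to0$ completes the proof. ∎
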